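\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cX}{\mathcal{X}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\bm{\Phi}}\newcommand{\bxi}{\bm{\xi}}
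\newcommand{\op}{{2\to2}}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}\newtheorem{remark}{Remark}

\begin{document}

\title{Projected Gradient Descent for Unknown Nonlinearities\\ with Any Randomly Signed Restricted Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a $p$-dimensional signal from $n$ measurements distorted by an unknown link function, when the signal is close to the range of an $L$-Lipschitz generative model with $k$ inputs. The general theory of this problem requires independent, usually Gaussian, sensing vectors. We extend it to every restricted isometry with randomized column signs. The link may be any function of uniformly locally bounded variation, so one-bit measurements are included, and no dithering is used. Projected gradient descent (PGD) converges linearly from any starting point, uniformly over signals, and tolerates representation error. With $q\approx k\log L$, its error for a $\pm1$ restricted isometry of order $s$ is $O(\sqrt{q/s}+\alpha)$, where $\alpha$ is the norm of the $q$ largest entries of the signal. For subsampled Hadamard and Fourier matrices and signals with entries $O(p^{-1/2})$, the error is $O(\sqrt{q/n})$. This is the optimal Gaussian rate, with no additional logarithm. We show that no estimator is consistent unless $\alpha\to0$, and that two further fast transforms remove this condition at a polylogarithmic cost. The proofs rest on a nonlinear counterpart of the Krahmer--Ward theorem.
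\end{abstract}

\section{Introduction}

A signal $\bx^*\in\R^p$ near the range of an $L$-Lipschitz generative model with $k$ inputs can be estimated from about $k\log L$ Gaussian linear measurements~\cite{bora}. Real acquisition systems depart from this model in two ways.

First, sensors saturate and quantize, and their response may be unknown. This leads to the \emph{single index model (SIM)}
\begin{equation}\label{eq:sim}
y_i=f_i(\ba_i^T\bx^*),\qquad i=1,\dots,n,
\end{equation}
where the $f_i$ are independent copies of an unknown, possibly random, link $f$. Second, the sensing matrix is structured. A typical choice is a random $\pm1$ mask followed by a subsampled Hadamard or Fourier transform, which can be applied in $O(p\log p)$ operations.

Each departure is understood separately. For Gaussian matrices, an unknown link acts like a gain plus additive noise~\cite{pv}. For linear measurements, every matrix with the restricted isometry property (RIP) becomes a Johnson--Lindenstrauss (JL) embedding once its column signs are randomized~\cite{kw}.

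The analysis of projected gradient descent (PGD) by Liu and Han~\cite{liuhan} reflects this division. Their theorem for unknown links needs a Gaussian matrix and excludes representation error. Their theorem for JL matrices needs a known link with $0<l\le f'\le u$, and its contraction condition requires $u^2<3l^2$. Genzel and Stollenwerk~\cite{gs} also single out structured matrices as an open direction for general nonlinear observations.

In this paper, we treat both departures together. The RIP and $p$ random signs are enough for an unknown link, provided that the signal is not concentrated on a few coordinates.

\subsection{Related Work}

We group earlier results by the type of sensing matrix.

{\bf Unknown links with independent sensing vectors:} Plan and Vershynin~\cite{pv} analyze least squares for the Gaussian SIM. Liu and Scarlett~\cite{ls} treat generative priors, and~\cite{liuhan} shows that the PGD algorithm of~\cite{shah} attains the same rate. Guarantees that are uniform over signals appear in~\cite{gs,csnl,abc}. For one-bit measurements with i.i.d.\ sub-Gaussian entries, an additional error term depending on $\|\bx^*\|_\infty$ arises~\cite{alpv}. All these arguments use the independence of the rows.

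{\bf Nonlinear measurements with structured matrices:} Recovery guarantees are available for particular quantizers. With dithering, they hold for RIP matrices under uniform quantization~\cite{xj} and for partial circulant matrices under one-bit quantization~\cite{dm}. Without dithering, one-bit recovery with Gaussian circulant matrices is studied in~\cite{djr} at small sparsity, and in~\cite{lghs} for generative priors. The latter is the closest result to ours. It attains the Gaussian rate under the condition $\|\bx^*\|_\infty=O(1/(nk\log L))$, which forces $nk\log L=O(\sqrt p)$.

Dudeja, Sen and Lu~\cite{dsl} prove asymptotic universality of linear regression for randomly signed matrices. Averages of Lipschitz functions of Hadamard transforms with Gaussian diagonals are controlled in~\cite{cn}. Gaussian approximations for the marginals of randomized Hadamard transforms are given in~\cite{bb,zm}.

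\subsection{Contributions}

Our main results are the following.
\begin{itemize}
\item We prove a PGD guarantee for an unknown link and any randomly signed RIP matrix (Theorem~\ref{thm:pgd}). The link may be discontinuous and non-monotone. The guarantee allows representation error and adversarial noise, and it is uniform over signals.
\item For subsampled Hadamard and Fourier matrices and flat signals, the bound has the same order as the Gaussian bound of~\cite{liuhan}, for every $n\le p$ at which the RIP holds. A matrix built from three fast transforms handles all signals with a polylogarithmic loss (Corollary~\ref{cor}).
\item We show that the rate is optimal and that a spreading condition is necessary for every estimator (Theorem~\ref{thm:lower}).
\item We prove the nonlinear Krahmer--Ward inequality behind these results (Theorem~\ref{thm:kw}). It follows from a sub-Gaussian bound for sums of discontinuous functions of dependent Rademacher sums (Theorem~\ref{thm:cube}).
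\end{itemize}

\begin{remark}
As in~\cite{liuhan,shah}, we assume exact projections onto the range of the generative model. We also assume that the link is correlated with the identity, which excludes phase retrieval.
\end{remark}

\subsection{Notation}

Vectors and matrices are bold, $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\bD_\bx$ is the diagonal matrix with diagonal $\bx$. Scalar functions act entrywise. The all-ones vector is $\one$, and $B_2^k(r)$ is the ball of radius $r$ in $\R^k$. Throughout, $g$ is standard normal, and $\bxi,\bxi',\bxi''$ are independent and uniform on $\{-1,1\}^p$. A net of a set is a subset of that set. The letter $C$ denotes absolute constants that may change between lines.

\section{Preliminaries}

We write $\|X\|_{L^m}=(\E|X|^m)^{1/m}$ and $\|X\|_{\psi_2}=\sup_{m\ge1}m^{-1/2}\|X\|_{L^m}$. The generative model $G:B_2^k(r)\to\R^p$ is $L$-Lipschitz, and $\cK$ is its range.

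\begin{definition}
For $s\le p$ and $\epsilon\in(0,1)$, a matrix $\bPhi\in\R^{n\times p}$ satisfies RIP$(s,\epsilon)$ if $\big|\frac1n\|\bPhi\bz\|_2^2-\|\bz\|_2^2\big|\le\epsilon\|\bz\|_2^2$ for all $s$-sparse $\bz$.
\end{definition}

This forces $s\le n$. For fixed $\epsilon$, it holds with high probability once $n=\Omega(s\log^4p)$, both for randomly subsampled Hadamard or Fourier matrices~\cite{rv} and for partial random circulant matrices~\cite{kmr}.

\begin{lemma}[{\cite[Theorem~3.1]{kw}}]\label{lem:kw}
Let $E\subset\R^p$ be finite and $\epsilon,\eta\in(0,1)$. Suppose that $\bPhi$ satisfies RIP$(s,\epsilon/4)$ with $s\ge40\log(4|E|/\eta)$. With probability at least $1-\eta$, we have $\big|\frac1n\|\bPhi\bD_{\bxi}\bz\|_2^2-\|\bz\|_2^2\big|\le\epsilon\|\bz\|_2^2$ for all $\bz\in E$.
\end{lemma}

\begin{definition}
For $\phi:\R\to\R$, let $\|\phi\|_V$ be the supremum over $a\in\R$ of the pointwise total variation of $\phi$ on $[a,a+1]$.
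\end{definition}

Note that $|\phi(y)-\phi(y')|\le\|\phi\|_V(1+|y-y'|)$. This seminorm is finite for Lipschitz functions, the sign function, uniform quantizers and modulo maps. Some regularity of this kind is unavoidable. The vector $\bPhi\bD_{\bxi}\bx^*$ takes finitely many values, and a merely measurable link could be redefined at all of them.

\begin{definition}\label{def:omega}
Fix $\bPhi$ and an integer $q\le\min\{n,p\}$. For a unit vector $\bx$, let $\|\bx\|_{[q]}$ be the $\ell_2$-norm of its $q$ largest entries in magnitude, and let $\bx^\flat$ be $\bx$ with those entries set to zero. Let $\rho_1,\dots,\rho_n$ be the row norms of $\bM=\bPhi\bD_{\bx^\flat}$, and define
\begin{equation}
\omega(\bx)=\sqrt{\frac qn}\,\|\bM\|_\op+\|\bx\|_{[q]}+\sqrt q\,\max_{i,j}|M_{ij}|+\Big(\frac1n\sum_{i=1}^n(\rho_i-1)^2\Big)^{1/2}.
\end{equation}
\end{definition}

This deterministic quantity takes the place of the Gaussian rate $\sqrt{q/n}$. If $\bar\rho$ is the root mean square of the $\rho_i$, then
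\begin{equation}\label{eq:omegalow}
\omega(\bx)\ge\bar\rho\sqrt{q/n}+|\bar\rho-1|\ge\sqrt{q/n}.
\end{equation}
Corollary~\ref{cor} gives upper bounds.

\section{PGD for Unknown Nonlinearity with Structured Matrices}

We work under the following assumptions.
\begin{itemize}
\item The measurements follow~\eqref{eq:sim}, with the $f_i$ independent of the sensing matrix. The mean link $\bar f(t)=\E f(t)$ satisfies $\psi:=\|\bar f\|_V<\infty$ and $\mu:=\E[g\bar f(g)]\ne0$. Moreover, $\|f(t)-\bar f(t)\|_{\psi_2}\le\sigma$ for every $t$.
\item We fix $\delta\in(0,|\mu|]$ and an integer $q\ge2$ with
\begin{equation}
q\ge k\log(1+8Lrnp/\delta).
\end{equation}
If $n\le p$ and $Lr=\Omega(\delta p)$, the latter as in~\cite{liuhan}, we may take $q=O(k\log\frac{Lr}\delta)$.
\item The signal belongs to a fixed set $\cX$ of unit vectors such that $\mu\cX$ has a $\frac{\delta}{2np}$-net with at most $e^q$ points. Any single unit vector qualifies. By the volumetric bound, so does any $\cX$ with $\mu\cX\subseteq\cK$. We put $\omega=\sup_{\bx\in\cX}\omega(\bx)$.
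\item The sensing matrix is $\bA=\bPhi\bD_{\bxi}$, where $\bPhi$ is any fixed matrix satisfying RIP$(300q,\frac1{16})$.
\item We observe an arbitrary $\tilde\by$ with $\|\tilde\by-\by\|_2\le\tau\sqrt n$.
\end{itemize}
Let $\bar y$ be the average of the entries of $\tilde\by$, and let $\mathcal P_\cK$ return a nearest point of $\cK$. We use the iteration
\begin{equation}\label{eq:pgd}
\bx^{(t+1)}=\mathcal P_\cK\Big(\bx^{(t)}-\frac1n\bA^T\big(\bA\bx^{(t)}-\tilde\by+\bar y\one\big)\Big).
\end{equation}
This is \texttt{PGD-GLasso} from~\cite{liuhan} with unit step size and centered data. Centering matters because $\one$ can be a column of $\bPhi$.

\begin{algorithm}[h]
\caption{PGD with centered observations}\label{alg}
{\bf Input}: $\bA$, $\tilde\by$, $G$, an iteration count $T$, and any $\bx^{(0)}\in\cK$\\
{\bf Procedure}: Apply~\eqref{eq:pgd} $T$ times and output the last iterate
\end{algorithm}

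All proofs are given in the appendices.

\begin{theorem}\label{thm:pgd}
For each $\bx^*\in\cX$, with probability at least $1-3e^{-q}$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\|\bx^{(t)}-\mu\bx^*\|_2\le2^{-t}\|\bx^{(0)}-\mu\bx^*\|_2+6\min_{\bx\in\cK}\|\bx-\mu\bx^*\|_2+C\big((\psi+\sigma)\omega+\tau+\delta\big)
\end{equation}
for all $t$, all $\bx^{(0)}\in\cK$ and all admissible $\tilde\by$. If the link is deterministic up to additive noise, that is, $f_i(\cdot)=\bar f(\cdot)+\eta_i$, then~\eqref{eq:main} holds with this probability for all $\bx^*\in\cX$ simultaneously.
\end{theorem}

The proof uses only the compactness and the covering number of $\cK$. It therefore also applies to bounded sets of sparse vectors or low-rank matrices.

Below, Hadamard matrices have $\pm1$ entries. The real Fourier matrix has the rows $(\sqrt2\cos\frac{2\pi lj}p)_j$ and $(\sqrt2\sin\frac{2\pi lj}p)_j$ for $0<l<p/2$, the constant row $\one^T$, and the alternating $\pm1$ row when $p$ is even.

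\begin{corollary}\label{cor}
The following bounds can be used in Theorem~\ref{thm:pgd}.
\begin{enumerate}
\item[(i)] If $\bPhi$ has $\pm1$ entries and satisfies RIP$(s,\frac1{16})$, then $\omega(\bx)\le C\big(\sqrt{q/s}+\|\bx\|_{[q]}\big)$.
\item[(ii)] If $\bPhi$ consists of distinct rows of a Hadamard or real Fourier matrix, then
\begin{equation}
\omega(\bx)\le C\sqrt{p/n}\,\|\bx\|_{[q]}\le C\sqrt p\,\|\bx\|_\infty\sqrt{q/n}.
\end{equation}
\item[(iii)] Let $\bPhi$ be as in (ii), with $p$ a power of two. Let $\bH$ be the orthonormal Walsh--Hadamard matrix and $\bQ=\bH\bD_{\bxi''}\bH\bD_{\bxi'}$. With probability at least $0.99-e^{-q}$ over $\bQ$, Theorem~\ref{thm:pgd} holds for the sensing matrix $\bPhi\bD_{\bxi}\bQ$, with $\omega$ replaced by $C\sqrt{q/n}\,\log^{5/2}p$.
\end{enumerate}
\end{corollary}

Suppose that the entries of $\bx^*$ are at most a constant multiple of their root mean square. Then (ii) makes the statistical term in~\eqref{eq:main}
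\[
O\Big((\psi+\sigma)\sqrt{\frac{k\log\frac{Lr}\delta}{n}}\Big).
\]
The logarithms in the RIP bounds affect the smallest admissible $n$, but not the rate. Part (iii) places no condition on the entries of the signals.

The next theorem shows that the spreading condition is needed and that this rate is optimal. It adapts the cell-counting argument of~\cite{jlbb} and the Fano argument of~\cite{lslower}.

\begin{theorem}\label{thm:lower}
Let $D=k\log(Lr/2)$ and $\bA=\bPhi\bD_{\bxi}$. In each case below, there are an $L$-Lipschitz $G$ and a finite set $\cX\subseteq\cK$ of unit vectors with the stated properties, where $\bx^*$ is uniform on $\cX$ and the estimator knows $\bA$, $G$ and the link.
\begin{enumerate}
\item[(a)] Let $d,m,p$ be powers of two with $2d\le m\le p$ and $d\log(12m/d)\le D$. Let $\bPhi$ consist of any rows of the Walsh--Hadamard matrix, and let $f=\sqrt{\pi/2}\,\mathrm{sign}$ with $\mathrm{sign}(0)=1$. Then $\|\bx\|_\infty\le\sqrt{2/m}$ on $\cX$, and every estimator has error at least $\frac{d}{480m}$ with probability at least $\frac34$.
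\item[(b)] Let $p$ be even, $4\le D\le p/16$ and $\sigma^2D\le n$. Let the columns of $\bPhi$ have norm at most $\sqrt{2n}$, and let $f(t)=t+\sigma g$. Then $\|\bx\|_\infty\le\sqrt{2/p}$ on $\cX$, and every estimator has error at least $\frac\sigma8\sqrt{D/n}$ with probability at least $\frac12$.
\end{enumerate}
\end{theorem}

In both cases $\mu=1$, and we can take $q=\Theta(D)$ when $Lr\ge np/\delta$. Part (b) then matches Corollary~\ref{cor}(ii). For part (a), fix $\alpha>0$ and let $q$ and $p/q$ be large. Take $m/d$ to be a large constant depending on $\alpha$, and $d$ as large as allowed. All signals then satisfy $\|\bx\|_{[q]}\le\alpha$, yet the error is bounded below by a positive function of $\alpha$, even when $n=p$. So, in the worst case over generative models, $\|\bx^*\|_{[q]}\to0$ is necessary for consistency. By Corollary~\ref{cor}(i), it is sufficient once $q/s\to0$.

\section{A Nonlinear Krahmer--Ward Inequality}

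Subtracting its best affine approximation under the Gaussian measure from the link leaves a function $f_0$ with $\E f_0(g)=\E[gf_0(g)]=0$. The following theorem says that the distortion $f_0(\bA\bx)$ is nearly orthogonal to $\bA\bv$. No condition is placed on $\bv$, which is essential because differences of PGD iterates need not be flat.

\begin{theorem}\label{thm:kw}
Let $2\le q\le\min\{n,p\}$, and suppose that $\|\bPhi\bz\|_2^2\le2n\|\bz\|_2^2$ for all $q$-sparse $\bz$. Let $\bA=\bPhi\bD_{\bxi}$ and $\E f_0(g)=\E[gf_0(g)]=0$. For all unit vectors $\bx,\bv$,
\begin{equation}
\Big\|\sup_{\|\be\|_\infty\le\omega(\bx)}\frac1n\big|\langle f_0(\bA\bx+\be),\bA\bv\rangle\big|\Big\|_{L^q}\le C\|f_0\|_V\,\omega(\bx).
\end{equation}
The same bound holds with $\one$ in place of $\bA\bv$.
\end{theorem}

All $n$ measurements depend on the same $p$ signs, and $n$ may be as large as $p$. The next theorem replaces independence of the rows.

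\begin{theorem}\label{thm:cube}
Let $\bX$ have independent symmetric entries with values in $\{-1,0,1\}$. Let $\bM\in\R^{n\times p}$ be such that each entry of $\bY=\bM\bX$ has variance one, and put $\lambda=\|\bM\|_\op^2+n\max_i\sum_jM_{ij}^4$. For all functions $\phi_1,\dots,\phi_n$ with $\|\phi_i\|_V<\infty$ and all real $q\ge2$,
\begin{equation}\label{eq:cube}
\Big\|\sum_{i=1}^n\big(\phi_i(Y_i)-\E\phi_i(g)\big)\Big\|_{L^q}\le C\sqrt{\lambda q}\,\Big(\sum_{i=1}^n\|\phi_i\|_V^2\Big)^{1/2}.
\end{equation}
\end{theorem}

For Gaussian $\bX$, such a bound follows from a Brascamp--Lieb inequality~\cite{cdp}. Our proof combines three known ideas: Lehec's use of entropy to bound a drift~\cite{lehec}, pathwise analysis on the cube~\cite{eg}, and Bolthausen's device of bounding an optimal constant in terms of itself~\cite{bolt}. We reveal the entries of $\bX$ in random order. The resulting error terms are again sums of the form~\eqref{eq:cube}, now for the partially revealed vector. This is why the theorem allows zero entries.

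\section{Conclusion}

We have shown that randomly signed restricted isometries can replace Gaussian matrices in inverse problems with an unknown link, at the optimal rate for flat signals under Hadamard and Fourier measurements. Two questions remain. Theorem~\ref{thm:lower}(a) identifies the condition for consistency, but its bound is roughly quadratic in $\|\bx^*\|_{[q]}$, whereas our upper bound is linear. Also, like the unknown-link bound of~\cite{liuhan}, our bound does not vanish with $\sigma$. We do not know whether estimating the link can remove the term $\psi\omega$ for these matrices.

\appendices

\section{Proofs of Theorem~\ref{thm:pgd} and Corollary~\ref{cor} (PGD with Structured Matrices)}

This appendix relies on Theorem~\ref{thm:kw}, which is proved in Appendix~\ref{app:kw}.

\subsection{Auxiliary Results for Theorem~\ref{thm:pgd} and Corollary~\ref{cor}}

The first lemma is the tail bound of~\cite{hkz} in moment form. Centering is not needed, because the hypothesis gives $\|\E\bm\zeta\|_2\le\gamma$. The lemma applies to $\bxi$ with $\gamma=1$.

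\begin{lemma}\label{lem:norm}
If $\|\langle\bw,\bm\zeta\rangle\|_{\psi_2}\le\gamma\|\bw\|_2$ for all $\bw$, then $\big\|\|\bB\bm\zeta\|_2\big\|_{L^m}\le C\gamma(\|\bB\|_F+\sqrt m\|\bB\|_\op)$ for all matrices $\bB$ and all $m\ge1$.
\end{lemma}

The second is the block estimate used in~\cite{kw}.

\begin{lemma}\label{lem:block}
Suppose that $\|\bB\bz\|_2\le\gamma\|\bz\|_2$ for all $s$-sparse $\bz$. Let $\|\bv\|_2\le1$, and let $\bv'$ be $\bv$ with its $s$ largest entries set to zero. Then $\|\bB\bD_{\bv'}\|_\op\le\gamma/\sqrt s$ and $\|\bB\bD_{\bv'}\|_F\le\gamma$.
\end{lemma}
\begin{proof}
Split the indices into blocks $S_0,S_1,\dots$ of size $s$, in decreasing order of $|v_j|$. Since $\|\bv_{S_l}\|_\infty\le\|\bv_{S_{l-1}}\|_2/\sqrt s$,
\[
\|\bB\bD_{\bv'}\bz\|_2\le\frac\gamma{\sqrt s}\sum_{l\ge1}\|\bv_{S_{l-1}}\|_2\|\bz_{S_l}\|_2\le\frac{\gamma}{\sqrt s}\|\bz\|_2 .
\]
The Frobenius bound holds because each column of $\bB$ has norm at most $\gamma$.
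\end{proof}

Let $\cN_1$ and $\mu\cN_2$ be $\frac\delta{2np}$-nets of $\cK$ and $\mu\cX$, each with at most $e^q$ points. Put $\cN=\cN_1\cup\mu\cN_2$, $\cK^+=\cK\cup\mu\cX$ and $\bW=\mathbf I-\frac1n\bA^T\bA$. The RIP gives $\|\bA\|_\op\le\|\bPhi\|_F\le\sqrt{2np}$, and hence $\|\bW\|_\op\le2p$.

\begin{lemma}\label{lem:contract}
With probability at least $1-e^{-q}$, for all $\ba,\bb\in\cK^+-\cK^+$,
\[
|\langle\bW\ba,\bb\rangle|\le\tfrac14(\|\ba\|_2+9\delta)(\|\bb\|_2+9\delta),\qquad\|\bA\bb\|_2\le2\sqrt n(\|\bb\|_2+9\delta).
\]
\end{lemma}
\begin{proof}
Normalize the nonzero elements of $\cN-\cN$, and let $E$ be the set of their pairwise sums and differences. Then $|E|\le32e^{4q}$ and $40\log(4|E|e^q)\le300q$. Lemma~\ref{lem:kw} with $\epsilon=\frac14$ and polarization give $|\langle\bW\ba_0,\bb_0\rangle|\le\frac14\|\ba_0\|_2\|\bb_0\|_2$ on $\cN-\cN$. Choose $\ba_0,\bb_0$ within $\frac\delta{np}$ of $\ba,\bb$. Then
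\[
|\langle\bW\ba,\bb\rangle|\le\tfrac14\|\ba_0\|_2\|\bb_0\|_2+2\delta(\|\bb\|_2+\|\ba_0\|_2),
\]
which yields the first claim. Taking $\ba=\bb$ yields the second.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\bw=\tilde\by-\bar y\one-\mu\bA\bx^*$ and $\mathcal E=(\psi+\sigma)\omega+\tau$. Outside a further event of probability at most $2e^{-q}$,
\[
\tfrac1n|\langle\bw,\bA\bb\rangle|\le C\mathcal E(\|\bb\|_2+9\delta)\qquad\text{for all }\bb\in\cK-\cK.
\]
For additive noise, this event does not depend on $\bx^*\in\cX$.
\end{lemma}
\begin{proof}
Let $m_0=\E\bar f(g)$ and $f_0(t)=\bar f(t)-m_0-\mu t$. Then $|\mu|\le2\psi$, $\|f_0\|_V\le3\psi$ and $|f_0(t)|\le C\psi(1+|t|)$. With $\bm\eta=\by-\bar f(\bA\bx^*)$,
\begin{equation}\label{eq:w}
\bw=\big[f_0(\bA\bx^*)+\bm\eta\big]+\big[\tilde\by-\by-(\bar y-m_0)\one\big].
\end{equation}
For each $\bx^*\in\cX$ there is $\bx_0\in\cN_2$ with $\|\bA(\bx^*-\bx_0)\|_\infty\le n^{-1/2}\le\omega(\bx_0)$, by $\delta\le|\mu|$ and~\eqref{eq:omegalow}. Also, separating the $q$ largest entries of $\bx_0$ and using Khintchine's inequality on the rest gives $\|\frac1n\langle\one,\bA\bx_0\rangle\|_{L^q}\le C\omega$.

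A random variable exceeds $e^5$ times its $L^q$ norm with probability at most $e^{-5q}$. We apply Theorem~\ref{thm:kw} and a union bound over at most $e^{3q}+2e^q$ events. With probability at least $1-e^{-q}$, for all $\bx^*\in\cX$ and $\bb_0\in\cN_1-\cN_1$,
\[
\tfrac1n|\langle f_0(\bA\bx^*),\bA\bb_0\rangle|\le C\psi\omega\|\bb_0\|_2,\qquad\big|\tfrac1n\langle\bar f(\bA\bx^*),\one\rangle-m_0\big|\le C\psi\omega .
\]
Given $\bxi$, the $\eta_i$ are independent, centered and sub-Gaussian. By Hoeffding's inequality, Lemma~\ref{lem:norm} and $q\le n$, with probability at least $1-e^{-q}$ we have, for all such $\bb_0$,
\[
|\langle\bm\eta,\bA\bb_0\rangle|\le C\sigma\sqrt q\|\bA\bb_0\|_2,\qquad|\langle\bm\eta,\one\rangle|\le C\sigma\sqrt{qn},\qquad\|\bm\eta\|_2\le C\sigma\sqrt n .
\]
For additive noise, $\bm\eta$ does not depend on $\bx^*$.

On these events $|\bar y-m_0|\le C\mathcal E$. The second bracket in~\eqref{eq:w} thus has norm at most $C\sqrt n\,\mathcal E$, and Lemma~\ref{lem:contract} bounds its contribution. For the first bracket, choose $\bb_0$ within $\frac\delta{np}$ of $\bb$. The displays above and Lemma~\ref{lem:contract} bound its inner product with $\bA\bb_0$. The bracket has norm at most $C(\psi+\sigma)\sqrt{np}$, while $\|\bA(\bb-\bb_0)\|_2\le\delta\sqrt{2/(np)}$. The remainder therefore contributes at most $C(\psi+\sigma)\delta/n\le C\mathcal E\delta$.
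\end{proof}

\subsection{Proof of Theorem~\ref{thm:pgd}}

Let $\bar\bx=\mathcal P_\cK(\mu\bx^*)$, $\Delta=\|\bar\bx-\mu\bx^*\|_2$ and $\bb=\bx^{(t+1)}-\bar\bx$. The point projected in~\eqref{eq:pgd} is
\[
\bz=\mu\bx^*+\bW(\bx^{(t)}-\mu\bx^*)+\tfrac1n\bA^T\bw .
\]
Since $\|\bz-\bx^{(t+1)}\|_2\le\|\bz-\bar\bx\|_2$, Lemmas~\ref{lem:contract} and~\ref{lem:noise} give
\[
\|\bb\|_2^2\le2\langle\bz-\bar\bx,\bb\rangle\le Q(\|\bb\|_2+9\delta),\qquad Q=\tfrac12\|\bx^{(t)}-\mu\bx^*\|_2+2\Delta+C(\mathcal E+\delta).
\]
Hence $\|\bb\|_2\le Q+9\delta$, and
\[
\|\bx^{(t+1)}-\mu\bx^*\|_2\le\tfrac12\|\bx^{(t)}-\mu\bx^*\|_2+3\Delta+C(\mathcal E+\delta).
\]
Iterating proves~\eqref{eq:main}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

Let $\alpha=\|\bx\|_{[q]}$, so that $\|\bx^\flat\|_\infty\le\alpha/\sqrt q$. In all cases $|\Phi_{ij}|\le\sqrt2$, so the third term of $\omega(\bx)$ is at most $\sqrt2\alpha$. For $\pm1$ entries, $\rho_i^2=1-\alpha^2$, and the fourth term is at most $\alpha$.

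(i) Separate the $s$ largest entries of $\bx^\flat$ and apply Lemma~\ref{lem:block} to the rest. This gives $\|\bM\|_\op\le\sqrt{2n}(\alpha/\sqrt q+1/\sqrt s)$.

(ii) The rows are orthogonal, so $\|\bM\|_\op\le\alpha\sqrt{p/q}$. A Fourier row of frequency $0<l<p/2$ has $\rho_i^2=1-\alpha^2\pm\sum_j(x_j^\flat)^2\cos\frac{4\pi lj}p$. By Parseval's identity, the squares of these sums add up to at most $2p\|\bx^\flat\|_4^4\le2p\alpha^2$. Since $|\rho_i-1|\le|\rho_i^2-1|$, the fourth term is at most $\alpha+\alpha\sqrt{2p/n}$.

(iii) This method of spreading vectors is modeled on~\cite{dms}. Let $\gamma$ be the largest spectral norm of a $2q\times2q$ principal submatrix of $\bH\bD_{\bxi''}\bH$. The main lemma of Rudelson and Vershynin~\cite[Section~3]{rv}, applied to the $p$ rows of $\sqrt p\,\bH$, states that $\E\gamma\le C\sqrt{q/p}\log^2p$. By Markov's inequality, $\gamma$ obeys such a bound with probability at least $0.99$.

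Fix $\bxi''$, and let $\bB$ consist of any $q$ rows of $\bH\bD_{\bxi''}\bH$. Then $\|\bB\bz\|_2\le\gamma\|\bz\|_2$ for $q$-sparse $\bz$. For unit $\bx$, Lemmas~\ref{lem:norm} and~\ref{lem:block} give $\big\|\|\bB\bD_{\bxi'}\bx\|_2\big\|_{L^m}\le C\gamma(1+\sqrt{m/q})$. Take $m=q(2+\log p)$ and a union bound over the choices of $\bB$ and $\bx\in\cN_2$. With probability at least $1-e^{-q}$,
\[
\sup_{\bx\in\cX}\|\bQ\bx\|_{[q]}\le C\gamma\sqrt{\log p}+\tfrac1{2np}.
\]
Since $\bQ$ is orthogonal, PGD for $(\bPhi\bD_{\bxi}\bQ,\cK)$ is PGD for $(\bPhi\bD_{\bxi},\bQ\cK)$ in rotated coordinates. Now apply Theorem~\ref{thm:pgd} and (ii) to $\bQ\cX$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower} (Lower Bounds)}

\subsection{Auxiliary Result for Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:gen}
Any set of at most $e^D$ unit vectors lies in the range of an $L$-Lipschitz map on $B_2^k(r)$.
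\end{lemma}
\begin{proof}
The ball contains at least $(Lr/2)^k$ points at mutual distance at least $2/L$. Any map from these points to unit vectors is $L$-Lipschitz, and it extends by Kirszbraun's theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

(a) Let $\epsilon=\frac d{60m}$. A ball of radius $\epsilon\sqrt d$ in $\R^d$ has volume at most $(5\epsilon)^d$. So $[0,1]^d$ contains $(12m/d)^d\le e^D$ points $\bw$ at mutual distance at least $\epsilon\sqrt d$. Let $\bz(\bw)\in\R^p$ consist of $m/2$ ones, then $m/(2d)$ copies of $\bw$, then zeros. Let $\cX$ be the set of the vectors $\bx=\bz/\|\bz\|_2$, and use Lemma~\ref{lem:gen}. Clearly $\|\bx\|_\infty\le\sqrt{2/m}$.

If $\bu$ is the normalized indicator of the first $m/2$ coordinates, then $\bz=\sqrt{m/2}\,\bx/\langle\bx,\bu\rangle$ and $\langle\bx,\bu\rangle\ge1/\sqrt2$. For distinct points,
\[
\epsilon\sqrt{m/2}\le\|\bz-\bz'\|_2\le(2+\sqrt2)\sqrt{m/2}\,\|\bx-\bx'\|_2,
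\]
so $\cX$ is $\epsilon/4$-separated.

The first $m$ columns of the Walsh--Hadamard matrix contain only $m$ distinct rows. For each $\bxi$, the observations are therefore determined by the signs of $m$ affine functions of $\bw\in\R^d$. By Sauer's lemma, they take at most $(em/d)^d\le|\cX|/4$ values. For each value, an estimate is at distance less than $\epsilon/8$ from at most one signal.

(b) By the Gilbert--Varshamov bound, there are $\lfloor e^D\rfloor$ words $\bw\in\{-1,1\}^{p/2}$ at mutual Hamming distance at least $p/8$. Let $\epsilon=\frac\sigma4\sqrt{D/n}$ and $\bx=\sqrt{2/p}\,(\sqrt{1-\epsilon^2}\,\one,\epsilon\bw)$, and use Lemma~\ref{lem:gen}. Mutual distances lie in $[\epsilon,2\epsilon]$. The relative entropy between two laws of $(\bxi,\by)$ is $\E\|\bA(\bx-\bx')\|_2^2/(2\sigma^2)\le D/4$. By Fano's inequality, the error is at least $\epsilon/2$ with probability at least $\frac12$. \hfill$\square$

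\section{Proof of Theorem~\ref{thm:kw} (Nonlinear Krahmer--Ward Inequality)}\label{app:kw}

This appendix relies on Theorem~\ref{thm:cube}, which is proved in Appendix~\ref{app:cube}. We split the signs into two halves. Averaging over one half smooths the link, and a gradient estimate then handles the other half.

\subsection{Auxiliary Results for Theorem~\ref{thm:kw}}

\begin{lemma}\label{lem:smooth}
Let $\ell\in(0,2]$, and let $Z$ have a Schwartz density whose $m$-th derivative has $L^1$ norm at most $C\ell^{-m}$ for $m\le4$. Then $\varphi(y)=\E\phi(y+Z)$ satisfies, for $1\le m\le4$,
\[
\|\varphi^{(m)}\|_\infty+\|\varphi^{(m)}\|_V\le C\|\phi\|_V\,\ell^{-m},\qquad\sup_a\int_a^{a+1}|\varphi^{(m)}|\le C\|\phi\|_V\,\ell^{1-m}.
\]
\end{lemma}
\begin{proof}
The seminorm is translation invariant, so convolution with a kernel multiplies it by at most the $L^1$ norm of the kernel. This bounds $\|\varphi^{(m)}\|_V$ for $0\le m\le4$. The supremum of the integrals equals $\|\varphi^{(m-1)}\|_V$. Finally, $\|\varphi^{(m)}\|_\infty\le\|\varphi^{(m-1)}\|_V+\|\varphi^{(m)}\|_V$.
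\end{proof}

\begin{lemma}[{\cite[Theorem~2]{bblm}}]\label{lem:bblm}
Let $Z$ be a function of $\bxi$, and let $\Delta_jZ$ be its change when $\xi_j$ is flipped. For $q\ge2$, $\|Z-\E Z\|_{L^q}\le C\sqrt q\,\big\|(\sum_j(\Delta_jZ)^2)^{1/2}\big\|_{L^q}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:kw}}

Assume $\|f_0\|_V=1$, so that $|f_0(y)|\le C(1+|y|)$, and write $\omega=\omega(\bx)$.

\emph{Step 1: Large coordinates.} Let $T$ consist of the positions of the $q$ largest entries of $\bx$ and those of $\bv$. Condition on $\bxi_T$, and from now on let $\bxi$ denote the remaining signs. Then
\[
\bA\bx=\bu+\bM\bxi,\qquad\bA\bv=\bc+\bN\bxi,
\]
where $\bu,\bc$ are fixed and $\bM,\bN$ are $\bPhi\bD_\bx,\bPhi\bD_\bv$ restricted to the columns outside $T$. Let $\beta=\max|M_{ij}|$, and let $\rho_i$ be the row norms of this $\bM$. They differ from those in Definition~\ref{def:omega} by at most $\omega$, since at most $q$ further columns were removed. The hypothesis on $\bPhi$ and Lemma~\ref{lem:block} give
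\begin{align}
\|\bu\|_2+\|\bm\rho-\one\|_2+\sqrt q\,\big(\|\bM\|_\op+\sqrt n\beta\big)&\le C\sqrt n\,\omega,\label{eq:M}\\
\|\bc\|_2+\|\bN\|_F+\sqrt q\,\|\bN\|_\op&\le C\sqrt n.\label{eq:N}
\end{align}
The version with $\one$ is the case $\bc=\one$, $\bN=\mathbf 0$. It suffices to bound the $L^q$ norm of $\sup_\be|\langle f_0(\bu+\bM\bxi+\be),\bc+\bN\bxi\rangle|$ by $Cn\omega$.

\emph{Step 2: Splitting the signs.} Given a partition $J_1,J_2$ of the columns, let $\rho_{i1},\rho_{i2}$ be the norms of the two parts of row $i$ of $\bM$. Call the row good if $\rho_i\in[\frac12,2]$ and $\rho_{i1},\rho_{i2}\ge\frac14$. For a uniformly random partition and $\rho_i\in[\frac12,2]$, the variable $\rho_{i1}^2$ has mean $\rho_i^2/2\ge\frac18$ and variance at most $\beta^2$. By Chebyshev's inequality, we can fix a partition whose set $I$ of bad rows satisfies
\[
|I|\le256n\beta^2+4\|\bm\rho-\one\|_2^2\le Cn\omega^2 .
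\]
The submatrix $\bM_I$ of bad rows has $\|\bM_I\|_F^2\le2|I|+2\|\bm\rho-\one\|_2^2\le Cn\omega^2$. The bad rows contribute at most
\[
C\big(\sqrt{|I|}+\|\bu\|_2+\|\bM_I\bxi\|_2+\sqrt n\,\omega\big)\|\bc+\bN\bxi\|_2 .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:norm} with $m=2q$, this has $L^q$ norm at most $Cn\omega$. We discard these rows, which preserves~\eqref{eq:M} and~\eqref{eq:N}.

Let $\bM_l,\bN_l,\bxi_l$ denote restrictions to $J_l$. After normalizing its rows, each $\bM_l$ satisfies the hypothesis of Theorem~\ref{thm:cube} with
\begin{equation}\label{eq:lam}
\lambda\le Cn\omega^2/q.
\end{equation}
Shifting the argument of a function and scaling it by $\rho_{il}\le2$ at most doubles its seminorm.

\emph{Step 3: Smoothing the link.} Let $R(a,\rho)=\E f_0(a+\rho g)$. By Lemma~\ref{lem:smooth}, $|\partial_a^mR|\le C$ for $1\le m\le4$ and $\rho\in[\frac14,2]$. We claim that for fixed vectors $\ba,\bw$,
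\begin{equation}\label{eq:half}
\Big\|\sup_{\|\be\|_\infty\le\omega}\Big|\sum_iw_i\big[f_0(a_i+(\bM_2\bxi_2)_i+e_i)-R(a_i,\rho_{i2})\big]\Big|\Big\|_{L^q}\le C\sqrt n\,\omega\|\bw\|_2 .
\end{equation}
Write each $w_if_0$ as a difference of two nondecreasing functions with seminorms at most $|w_i|$, and treat the two families separately. For each family, the extreme values over $\be$ occur at $\be=\pm\omega\one$. For these two choices we apply Theorem~\ref{thm:cube} with~\eqref{eq:lam}. By Lemma~\ref{lem:smooth}, the shift changes the sum of the Gaussian means by at most $C\omega\|\bw\|_1$. This proves~\eqref{eq:half}.

Now $\bc+\bN\bxi=\bV+\bN_2\bxi_2$ with $\bV=\bc+\bN_1\bxi_1$. We treat the inner product with $\bV$. The other part is handled identically, with the halves exchanged and $\bc=\mathbf0$. Put $\bY=\bM_1\bxi_1$, condition on $\bxi_1$, and apply~\eqref{eq:half} with $\bw=\bV$ and $\ba=\bu+\bY$. Lemma~\ref{lem:norm} gives $\big\|\|\bV\|_2\big\|_{L^q}\le C\sqrt n$. It therefore remains to prove $\|Z\|_{L^q}\le Cn\omega$ for
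\[
Z=\sum_i\phi_i(Y_i)V_i,\qquad\phi_i(y)=R(u_i+y,\rho_{i2}).
\]
From here on, $j$ ranges over $J_1$.

\emph{Step 4: The mean of $Z$.} We have $\E\phi_i(\rho_{i1}g)=R(u_i,\rho_i)$ and $\E\phi_i'(\rho_{i1}g)=\partial_aR(u_i,\rho_i)$. The hypotheses on $f_0$ say that $R$ and $\partial_aR$ vanish at $(0,1)$. Since $\partial_\rho R=\rho\,\partial_a^2R$,
\begin{equation}\label{eq:R}
|R(u_i,\rho_i)|+|\partial_aR(u_i,\rho_i)|\le C\theta_i,\qquad\theta_i:=|u_i|+|\rho_i-1|+\beta,
\end{equation}
and $\|\bm\theta\|_2\le C\sqrt n\,\omega$. Replacing the signs by Gaussians one at a time changes $\E\phi_i(Y_i)$ and $\E\phi_i'(Y_i)$ by at most $C\sum_j|M_{ij}|^3\le C\beta$. So both are at most $C\theta_i$ in absolute value. Moreover,
\[
\E[\xi_j\phi_i(Y_i)]=\tfrac12\E\big[\xi_j\big(\phi_i(Y_i)-\phi_i(Y_i-2M_{ij}\xi_j)\big)\big]=M_{ij}\E\phi_i'(Y_i)+O(M_{ij}^2).
\]
Multiplying by $N_{ij}$, summing, and using the Cauchy--Schwarz inequality twice,
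\[
|\E Z|\le C\sum_i\Big(|c_i|+\big(\textstyle\sum_jN_{ij}^2\big)^{1/2}\Big)\theta_i\le Cn\omega .
\]

\emph{Step 5: The fluctuation of $Z$.} Flipping $\xi_j$ changes $Y_i$ by $-2M_{ij}\xi_j$ and $V_i$ by $-2N_{ij}\xi_j$. By Taylor's theorem,
\[
|\Delta_jZ|\le2\Big|\sum_iN_{ij}\phi_i(Y_i)\Big|+2\Big|\sum_iM_{ij}\phi_i'(Y_i)V_i\Big|+C\sum_iM_{ij}^2|V_i|+C\sum_i|M_{ij}N_{ij}| .
\]
As vectors indexed by $j$, the last three terms have $\ell_2$-norms at most $C\|\bM\|_\op\|\bV\|_2$, $C\sqrt n\beta\|\bV\|_2$ and $C\sqrt n\beta\|\bN\|_F$. By~\eqref{eq:M} and~\eqref{eq:N}, each has $L^q$ norm at most $Cn\omega/\sqrt q$.

For the first term, let $\zeta_i=\phi_i(Y_i)-R(u_i,\rho_i)$. Theorem~\ref{thm:cube} holds for every moment, so~\eqref{eq:lam} gives $\|\langle\bw,\bm\zeta\rangle\|_{\psi_2}\le C\omega\sqrt{n/q}\,\|\bw\|_2$ for all $\bw$. By Lemma~\ref{lem:norm} and~\eqref{eq:R}, the $\ell_2$-norm of the first term has $L^q$ norm at most
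\[
C\omega\sqrt{n/q}\,\big(\|\bN\|_F+\sqrt q\|\bN\|_\op\big)+C\|\bN\|_\op\|\bm\theta\|_2\le Cn\omega/\sqrt q .
\]
Lemma~\ref{lem:bblm} now gives $\|Z-\E Z\|_{L^q}\le Cn\omega$. All bounds are uniform in $\bxi_T$, so the proof is complete. \hfill$\square$

\section{Proof of Theorem~\ref{thm:cube} (Functions of Rademacher Sums)}\label{app:cube}

\subsection{Auxiliary Result for Theorem~\ref{thm:cube}}

Let $\pi=\bigotimes_j\pi_j$ be the law of $\bX$, and let $v_j\le1$ be the variance of $\pi_j$. Let $\mathbf Z$ be a centered Gaussian vector with covariance $\bD_\bv$. Let $U_1,\dots,U_p$ be independent and uniform on $[0,1]$, independent of $\bX$, and put $X_j^t=X_j\mathbf 1\{U_j\le t\}$. We write $\E_\nu$ when $\bX$ has law $\nu$ in place of $\pi$, and $\be_j$ for the $j$-th basis vector.

\begin{lemma}\label{lem:interp}
Suppose that $\mathrm{KL}(\nu\|\pi)\le q$. Let $\Psi:\R^p\to\R$ be smooth, with bounded derivatives of orders one to four, and put $\Psi_t(\bz)=\E\Psi(\bz+\sqrt{1-t}\,\mathbf Z)$. Then
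\[
\E_\nu\Psi(\bX)-\E\Psi(\mathbf Z)\le C\sqrt q\,\Big(\int_0^1(\Lambda_1+\Lambda_2)\,dt\Big)^{1/2}+C\int_0^1\Lambda_4\,dt,
\]
where $\Lambda_1=\E_\nu\|\nabla\Psi_t(\bX^t)\|_2^2$ and
\[
\Lambda_2=\sum_j\sup_{|a|\le2}\E_\nu\big|\partial_j^2\Psi_t(\bX^t+a\be_j)\big|^2,\qquad\Lambda_4=\sup_{|a|\le2}\sum_jv_j\,\E_\nu\big|\partial_j^4\Psi_t(\bX^t+a\be_j)\big| .
\]
\end{lemma}
\begin{proof}
Fix $t$. Let $\mathcal F_j$ be generated by the pairs $(\mathbf 1\{U_l\le t\},X_l^t)$ with $l\ne j$. Let $\nu_j$ be the conditional law of $X_j$ given $\mathcal F_j$, and let $d_j=\|\nu_j-\pi_j\|_1$. Apply the chain rule for relative entropy in the order of the $U_j$, and then average over these times. With Pinsker's inequality, this gives
\begin{equation}\label{eq:ent}
\int_0^1\sum_j\E_\nu d_j^2\,dt\le2\int_0^1\sum_j\E_\nu\mathrm{KL}(\nu_j\|\pi_j)\,dt=2\,\mathrm{KL}(\nu\|\pi)\le2q .
\end{equation}

Let $F_j(u)$ be $\Psi_t$ evaluated at $\bX^t$ with its $j$-th entry replaced by $u$. This function is $\mathcal F_j$-measurable. Differentiate the Bernoulli weights of the revealed set, and use $\partial_t\Psi_t=-\frac12\sum_jv_j\partial_j^2\Psi_t$. We get
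\[
\frac d{dt}\E_\nu\Psi_t(\bX^t)=\sum_j\E_\nu\Big[F_j(X_j)-F_j(0)-\frac{v_j}2F_j''(X_j^t)\Big]=\sum_j\E_\nu\int H_j\,d\nu_j,
\]
where $H_j(u)=F_j(u)-F_j(0)-\frac{v_j}2\big(tF_j''(u)+(1-t)F_j''(0)\big)$. The last step uses that $U_j$ is independent of $(X_j,\mathcal F_j)$.

Since $\pi_j$ is symmetric with variance $v_j$, Taylor's formula gives $|\int H_j\,d\pi_j|\le v_j\int_{-1}^1|F_j^{(4)}|$. In addition,
\[
\Big|\int H_j\,d(\nu_j-\pi_j)\Big|\le d_j\Big(|F_j'(X_j^t)|+\int_{-1}^1|F_j''|+\sum_{u\in\{-1,0,1\}}|F_j''(u)|\Big).
\]
Now $F_j^{(m)}(u)=\partial_j^m\Psi_t(\bX^t+a\be_j)$ with $a=u-X_j^t$. So the integrals over $u$ are at most the corresponding integrals over $a\in[-2,2]$, and the sum over $u$ is at most the sum over the integers in that interval. We sum over $j$, integrate over $t$, and apply the Cauchy--Schwarz inequality with~\eqref{eq:ent}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

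\emph{Step 1: Reduction to a self-bounding inequality.} Fix $n$ and $p$. Let $\Gamma$ be the smallest constant for which~\eqref{eq:cube} holds for all admissible $\bX$, $\bM$, $\phi_i$ and $q$. We have $|\phi_i(Y_i)-\E\phi_i(g)|\le\|\phi_i\|_V(2+|Y_i|)$, $\|Y_i\|_{L^q}\le C\sqrt{\lambda q}$ and $\lambda\ge1$. Hence $\Gamma\le C\sqrt n$ is finite. We will show that
\begin{equation}\label{eq:self}
\Gamma\le C_1(\kappa+\Gamma/\kappa)\qquad\text{for all }\kappa\ge1,
\end{equation}
with an absolute constant $C_1\ge1$. Taking $\kappa=2C_1$ then gives $\Gamma\le4C_1^2$.

By the Jordan decomposition and homogeneity, we may assume that the $\phi_i$ are nondecreasing and $\sum_i\|\phi_i\|_V^2\le1$. Let $S$ be the sum on the left of~\eqref{eq:cube}. Fix $q\ge2$, and let $\nu$ be $\pi$ conditioned on an event of probability at least $e^{-q}$. It suffices to prove
\begin{equation}\label{eq:goal}
\E_\nu S\le C(\kappa+\Gamma/\kappa)\sqrt{\lambda q}.
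\end{equation}
Indeed, the event that $S$ exceeds the right-hand side must then have probability less than $e^{-q}$. The lower tail follows by replacing $\phi_i(y)$ with $-\phi_i(-y)$ and using the symmetry of $\bX$. These tail bounds hold for all $q\ge2$, and integrating them gives~\eqref{eq:self}.

\emph{Step 2: Smoothing each row at its own scale.} Put
\[
c_i=\max\{\|\phi_i\|_V,n^{-1/2}\},\qquad B=\kappa\sqrt{\lambda q},\qquad\theta=\Gamma/\kappa,\qquad h_i=\min\{1,c_iB\}.
\]
Then $\sum_ic_i^2\le2$ and $\Gamma\sqrt{\lambda q}=\theta B$. Let $U_0$ be independent of $g$, with a fixed smooth density supported in $[0,1]$, and define
\[
\varphi_{i,t}(y)=\E\phi_i\big(y+h_iU_0+\sqrt{1-t}\,g\big),\qquad\ell_i=\max\{h_i,\sqrt{1-t}\}.
\]
Lemma~\ref{lem:smooth} applies to $\varphi_{i,t}$ with $\ell=\ell_i$. Monotonicity gives $\varphi_{i,1}\ge\phi_i$. Since $a\mapsto\E\phi_i(a+g)$ is $Cc_i$-Lipschitz,
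\[
\sum_i\big(\E\varphi_{i,1}(g)-\E\phi_i(g)\big)\le C\sum_ic_ih_i\le CB .
\]
For $\Psi(\bz)=\sum_i\varphi_{i,1}((\bM\bz)_i)$, we therefore have
\begin{equation}\label{eq:sand}
\E_\nu S\le CB+\E_\nu\Psi(\bX)-\E\Psi(\mathbf Z),\qquad\Psi_t(\bz)=\sum_i\varphi_{i,t}((\bM\bz)_i).
\end{equation}

\emph{Step 3: Using the definition of $\Gamma$.} Let $\bY^t=\bM\bX^t$ and $I_t=\{i:\ell_i<\frac12\}$. If $i\in I_t$, then $t>\frac34$ and $h_i=c_iB$. We claim that for bounded functions $\chi_i$,
\begin{equation}\label{eq:boot}
\Big(\E_\nu\Big|\sum_i\chi_i(Y_i^t)\Big|^2\Big)^{1/2}\le\sum_{i\notin I_t}\|\chi_i\|_\infty+\sum_{i\in I_t}\big|\E\chi_i(\sqrt t\,g)\big|+C\theta B\Big(\sum_{i\in I_t}\|\chi_i\|_V^2\Big)^{1/2}.
\end{equation}
This is trivial if $I_t$ is empty. Otherwise, under $\pi$, the pair $(\bX^t,\bM/\sqrt t)$ is admissible, with parameter at most $\lambda/t^2\le2\lambda$. Apply the definition of $\Gamma$ to the functions $\chi_i(\sqrt t\,\cdot)$ for $i\in I_t$, and to zero for the other $i$. Since $d\nu/d\pi\le e^q$, an $L^2$ norm under $\nu$ is at most $e$ times the $L^q$ norm under $\pi$. This proves~\eqref{eq:boot}.

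We will also use that $\E|\chi(\sqrt t\,g)|\le C\sup_a\int_a^{a+1}|\chi|$ for $t\in[\frac34,1]$.

\emph{Step 4: The three terms in Lemma~\ref{lem:interp}.} Let $b=\max_i\sum_jM_{ij}^4$, so that $nb\le\lambda$. In each case we combine~\eqref{eq:boot} with Lemma~\ref{lem:smooth}.
\begin{itemize}
\item The term $\Lambda_1$: We have $\|\nabla\Psi_t(\bX^t)\|_2^2\le\lambda\sum_i\chi_i(Y_i^t)$ with $\chi_i=(\varphi_{i,t}')^2$. Row $i$ contributes at most $Cc_i^2/\ell_i\le Cc_i^2/\sqrt{1-t}$ to the first two sums in~\eqref{eq:boot}. For $i\in I_t$,
\[
\|\chi_i\|_V\le2\|\varphi'_{i,t}\|_\infty\|\varphi'_{i,t}\|_V\le\frac{Cc_i^2}{\ell_i^2}\le\frac{Cc_i}{B\sqrt{1-t}} .
\]
Hence $\Lambda_1\le C\lambda(1+\theta)/\sqrt{1-t}$, and $\int_0^1\Lambda_1\,dt\le C\lambda(1+\theta)$.

\item The term $\Lambda_2$: For fixed $j$ and $a$, take $\chi_i(y)=M_{ij}^2\varphi_{i,t}''(y+aM_{ij})$. Here we use cancellation in the Gaussian mean:
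\[
|\E\chi_i(\sqrt t\,g)|=M_{ij}^2|\varphi_{i,0}''(aM_{ij})|\le Cc_iM_{ij}^2 .
\]
The same bound holds for $\|\chi_i\|_\infty$ when $i\notin I_t$, and $\|\chi_i\|_V\le Cc_iM_{ij}^2\ell_i^{-2}$. Squaring~\eqref{eq:boot} and summing over $j$ gives
\[
\Lambda_2\le C\sum_j\Big(\sum_ic_iM_{ij}^2\Big)^2+C\theta^2B^2b\sum_{i\in I_t}c_i^2\ell_i^{-4}.
\]
The first sum is at most $2nb$. Also $\int_0^1\ell_i^{-4}dt\le2h_i^{-2}$, and $c_i^2h_i^{-2}=B^{-2}$ for every $i$ that belongs to some $I_t$. Hence $\int_0^1\Lambda_2\,dt\le C\lambda(1+\theta^2)$.

\item The term $\Lambda_4$: Take $\chi_i(y)=\sum_jv_jM_{ij}^4|\varphi_{i,t}^{(4)}(y+aM_{ij})|$. Since $\sum_jv_jM_{ij}^2=1$, we have $\sum_jv_jM_{ij}^4\le b_*:=\min\{b,\sqrt b\}$. Then~\eqref{eq:boot} gives
\[
\Lambda_4\le Cb_*\sum_ic_i\ell_i^{-3}+C\theta Bb_*\Big(\sum_{i\in I_t}c_i^2\ell_i^{-8}\Big)^{1/2}.
\]
If $B\ge\sqrt n$, then every $\ell_i$ equals one, $I_t$ is empty, and $\Lambda_4\le C\sqrt{nb}\le C\sqrt\lambda$. Otherwise, let $h=B/\sqrt n$. Every $\ell_i$ is at least $\ell=\max\{h,\sqrt{1-t}\}$, and $\int_0^1\ell^{-3}dt\le3/h$, $\int_0^1\ell^{-4}dt\le2/h^2$. Therefore
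\[
\int_0^1\Lambda_4\,dt\le Cb\Big(\frac{\sqrt n}h+\frac{\theta B}{h^2}\Big)=C(1+\theta)\frac{nb}B\le C(1+\theta)\sqrt\lambda .
\]
\end{itemize}
Since $\mathrm{KL}(\nu\|\pi)\le q$, Lemma~\ref{lem:interp} and~\eqref{eq:sand} yield $\E_\nu S\le CB+C(1+\theta)\sqrt{\lambda q}$. This is~\eqref{eq:goal}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{bora} A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis, ``Compressed sensing using generative models,'' \emph{ICML}, 2017.
\bibitem{pv} Y.~Plan and R.~Vershynin, ``The generalized Lasso with non-linear observations,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{kw} F.~Krahmer and R.~Ward, ``New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property,'' \emph{SIAM J. Math. Anal.}, 2011.
\bibitem{liuhan} Z.~Liu and J.~Han, ``Projected gradient descent algorithms for solving nonlinear inverse problems with generative priors,'' arXiv:2209.10093, 2022.
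\bibitem{gs} M.~Genzel and A.~Stollenwerk, ``A unified approach to uniform signal recovery from non-linear observations,'' arXiv:2009.09185, 2020.
\bibitem{ls} Z.~Liu and J.~Scarlett, ``The generalized Lasso with nonlinear observations and generative priors,'' \emph{NeurIPS}, 2020.
\bibitem{shah} V.~Shah and C.~Hegde, ``Solving linear inverse problems using GAN priors: An algorithm with provable guarantees,'' \emph{ICASSP}, 2018.
\bibitem{csnl} J.~Chen, J.~Scarlett, M.~K. Ng, and Z.~Liu, ``A unified framework for uniform signal recovery in nonlinear generative compressed sensing,'' \emph{NeurIPS}, 2023.
\bibitem{abc} P.~Abdalla, R.~Balan, and J.~Chen, ``Uniform recovery of structured signals from nonlinear observations: Improved error rates,'' arXiv:2604.20075, 2026.
\bibitem{alpv} A.~Ai, A.~Lapanowski, Y.~Plan, and R.~Vershynin, ``One-bit compressed sensing with non-Gaussian measurements,'' \emph{Linear Algebra Appl.}, 2014.
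\bibitem{xj} C.~Xu and L.~Jacques, ``Quantized compressive sensing with RIP matrices: The benefit of dithering,'' \emph{Inf. Inference}, 2020.
\bibitem{dm} S.~Dirksen and S.~Mendelson, ``Robust one-bit compressed sensing with partial circulant matrices,'' \emph{Ann. Appl. Probab.}, 2023.
\bibitem{djr} S.~Dirksen, H.~C. Jung, and H.~Rauhut, ``One-bit compressed sensing with partial Gaussian circulant matrices,'' \emph{Inf. Inference}, 2020.
\bibitem{lghs} Z.~Liu, S.~Ghosh, J.~Han, and J.~Scarlett, ``Robust 1-bit compressive sensing with partial Gaussian circulant matrices and generative priors,'' arXiv:2108.03570, 2021.
\bibitem{dsl} R.~Dudeja, S.~Sen, and Y.~M. Lu, ``Spectral universality of regularized linear regression with nearly deterministic sensing matrices,'' arXiv:2208.02753, 2022.
\bibitem{cn} Y.~Cherapanamjeri and J.~Nelson, ``Uniform approximations for randomized Hadamard transforms with applications,'' \emph{STOC}, 2022.
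\bibitem{bb} R.~Ben-Basat, W.~Kuszmaul, M.~Mitzenmacher, A.~Portnoy, and S.~Vargaftik, ``Quantizing with randomized Hadamard transforms: Efficient heuristic now proven,'' arXiv:2605.06014, 2026.
\bibitem{zm} T.~Zilca and G.~Mendelson, ``Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions,'' arXiv:2604.23418, 2026.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, 2008.
\bibitem{kmr} F.~Krahmer, S.~Mendelson, and H.~Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, 2014.
\bibitem{jlbb} L.~Jacques, J.~N. Laska, P.~T. Boufounos, and R.~G. Baraniuk, ``Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{lslower} Z.~Liu and J.~Scarlett, ``Information-theoretic lower bounds for compressive sensing with generative models,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
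\bibitem{cdp} W.-K. Chen, N.~Dafnis, and G.~Paouris, ``Improved H\"older and reverse H\"older inequalities for Gaussian random vectors,'' \emph{Adv. Math.}, 2015.
\bibitem{lehec} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2013.
\bibitem{eg} R.~Eldan and R.~Gross, ``Concentration on the Boolean hypercube via pathwise stochastic analysis,'' \emph{Invent. Math.}, 2022.
\bibitem{bolt} E.~Bolthausen, ``An estimate of the remainder in a combinatorial central limit theorem,'' \emph{Z. Wahrsch. Verw. Gebiete}, 1984.
\bibitem{hkz} D.~Hsu, S.~M. Kakade, and T.~Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, 2012.
\bibitem{dms} S.~Dirksen, S.~Mendelson, and A.~Stollenwerk, ``Fast metric embedding into the Hamming cube,'' \emph{SIAM J. Comput.}, 2024.
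\bibitem{bblm} S.~Boucheron, O.~Bousquet, G.~Lugosi, and P.~Massart, ``Moment inequalities for functions of independent random variables,'' \emph{Ann. Probab.}, 2005.
\end{thebibliography}

\end{document}
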